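# Sharp bounds on the final height in a simplified Goddard model with altitude-dependent resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-time Goddard problem in the simplified form of Dmitruk and Samylovskiy: constant mass, constant gravity $g<1$, thrust at most $1$, limited fuel and no ground. We let the resistance depend on the altitude and find the exact supremum of the final height over two classes of media. The first consists of all odd resistances whose ratio to the speed is nonnegative and nondecreasing in the speed. The second consists of the linear-plus-quadratic resistances whose coefficients are nonnegative and do not increase with altitude.

To be above the launch point at time $T$, the rocket needs more than $gT/(1+\sqrt{2-g})$ units of fuel in the first class and more than $gT/(1+\sqrt{2-2g})$ in the second. In a homogeneous medium the denominators become $2$ and $1+\sqrt{1-g}$. All four constants are sharp, and the difference comes from an initial dive. For certain steep exponential atmospheres, we also prove that every globally optimal control has the form coast–thrust–coast.

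## 1. Introduction

We study the optimal control problem

$$
\begin{cases}
\dot s=x, & s(0)=0,\quad s(T)\to\max,\\
\dot x=u-\varphi(s,x)-g, & x(0)=0,\\
0\le u\le1, & \int_0^T u\,dt\le\Delta m,
\end{cases}\tag{1}
$$

where $s$ is the altitude, $x$ the velocity and $u$ the thrust. The constants $0<g<1$ and $0<\Delta m<T$ are given, and $V(\varphi)$ denotes the optimal value. The resistance belongs to the class $\mathcal C$ defined by these conditions:

- $\varphi$ is locally Lipschitz on $\mathbb R^2$;
- $\varphi(s,-x)=-\varphi(s,x)$;
- $\varphi(s,x)/x$ is nonnegative and nondecreasing in $x>0$.

The last condition holds whenever $\varphi$ is nonnegative and convex in $x\ge0$. The *quadratic* class $\mathcal Q\subset\mathcal C$ consists of the functions

$$\varphi(s,x)=k(s)x+b(s)x|x|$$

with $k,b\ge0$ nonincreasing. A medium is *homogeneous* if $\varphi$ does not depend on $s$. The homogeneous subclasses are denoted by $\mathcal C_0$ and $\mathcal Q_0$.

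Goddard's problem [1] has mainly been studied through the structure of optimal controls in a given medium; see [4] for the influence of the drag law, [5] for constrained flight time and [6] for nonvertical flight. Dmitruk and Samylovskiy [2], continuing [3], considered (1) in a homogeneous medium and allowed negative velocities. Besides the classical controls $(1,0)$ and $(1,u_{sing},0)$, called types Ia and Ib, they listed three candidates that ignite the engine during a fall. The simplest is type IIa, $u=(0,1,0)$. They left the optimality of these candidates open and suggested studying modifications of the model.

We determine exactly how much negative velocities can gain. Drag hinders a climb but slows a fall, so a medium may let the rocket finish higher than in vacuum. Put

$$A=\frac{(1-g)\Delta m^2}{2g},\qquad B=\frac{(gT-\Delta m)^2}{2g}.$$

The optimal value in vacuum is $A-B$. If $gT\le\Delta m$, no medium in $\mathcal C$ does better. If $gT>\Delta m$, the supremum of $V$ is as follows (Theorems 4.2 and 5.4), where $z_\pm=\max(\pm z,0)$.

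| resistance | homogeneous | altitude-dependent |
|---|---|---|
| quadratic | $(A-B)_+$ | $\left(A-\frac12B\right)_+$ |
| general | $W$ | $\left(A-\frac{1-g}{2-g}B\right)_+$ |

Here

$$
W=\begin{cases}A-B,& gT\le(2-g)\Delta m,\\[1mm]
\dfrac{(1-g)(2\Delta m-gT)_+^2}{2g^2},& gT\ge(2-g)\Delta m.\end{cases}
$$

The homogeneous column concerns the problem of [2] itself, with odd resistance. It also bounds, in altitude-dependent media, all trajectories that never go below the launch point. The positive values in the other column are approached by controls of type IIa. For example, for $g=3/4$, $\Delta m=1$, $T=2$, the two rows are $(0,\,1/12)$ and $(1/18,\,2/15)$. Theorem 6.4 gives exponential atmospheres in which every optimal control is exactly of type IIa.

The closest earlier comparison with vacuum that we know concerns a thrown ball in a homogeneous medium, whose flight is shortened by linear or quadratic drag [7, 8]. Fuel savings from nonsteady motion are also classical [9]. We know of no earlier sharp bounds that are uniform over both thrust programs and media. The removal of loops in Section 3 uses the idea of rainflow counting from fatigue analysis [10].

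## 2. Preliminaries

Put

$$\theta=\sqrt{1-g},\qquad L_0=gT-\Delta m,\qquad r(x)=\varphi(s,x)/x,$$

with the argument $s$ of $r$ omitted. Since $x\varphi\ge0$, admissible trajectories satisfy $|x(t)|\le t$. An optimal one exists by Filippov's theorem.

An *arc* is a solution of the control system on a bounded time interval, with any initial data. To an arc of duration $t$ we attach its altitude gain $S$, its fuel $I=\int u\,dt$, and the number

$$L=gt-I.$$

All three quantities are additive. An admissible trajectory of (1) has $I\le\Delta m$ and $L\ge L_0$.

Suppose that an arc starts from rest and that $\varphi\ge0$ along it. Then

$$
S\le\int_0^t(t-t')(u-g)\,dt'\le\Psi(t,I):=It-\frac{I^2}2-\frac{gt^2}2=\frac{\theta^2I^2-L^2}{2g}.\tag{2}
$$

The second inequality is strict unless all the fuel is burnt at full thrust at the start. In particular, $V(0)=A-B$. On such an arc $\dot x\le u-g\le\theta^2u$, so $x\le\theta^2I$, where $I$ is the fuel spent so far. Hence

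$$
E=\theta^2I^2-x^2-2gs\quad\text{is nondecreasing},\tag{3}
$$

because $\dot E=2u(\theta^2I-x)+2x\varphi$.

We call an arc *bang-bang* if $u\in\{0,1\}$ with finitely many switchings. Its velocity has at most one zero between consecutive switchings, since $\dot x=u-g$ at a zero. It therefore splits into finitely many maximal *climbs* ($x\ge0$) and *descents* ($x\le0$). These two words always refer to bang-bang arcs.

On a climb or descent we use $s$ as the independent variable and write a prime for $d/ds$. Velocity and fuel are absolutely continuous in $s$, and differential relations are understood almost everywhere. A climb from rest at level $a$ to level $c$ satisfies

$$
x'=\frac{u-g}{x}-r(x),\qquad I'=\frac ux,\qquad L=-x(c)-\int_a^c r(x)\,ds\le0.\tag{4}
$$

Let $y(s)$ be the speed of a body falling without thrust from rest at level $c$. Then $y'=-g/y+r(y)$. For $a\le c$ define

$$f(a,c)=\int_a^c\frac gy\,ds=y(a)+\int_a^c r(y)\,ds.$$

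**Lemma 2.1.** *Every descent from $c$ to $a$, whatever its initial speed, has $L\le f(a,c)$.*

*Proof.* Let $w(s)$ be its speed, so that $L=\int_a^c(g-u)w^{-1}ds$. Where $w\ge y$, the integrand is at most $g/y=-y'+r(y)$. Where $w\le y$, it equals $-w'+r(w)\le-w'+r(y)$. Thus it is at most $-(\min(w,y))'+r(y)$. Integrate and use $y(c)=0$. ∎

## 3. Decomposition of trajectories

**Definition.** Let $a\le p\le q\le c$. An *elementary flight* consists of a descent from $p$ to $a$, a climb from rest at $a$ to $c$, and a descent from $c$ to $q$. Either descent may be absent, and the velocities need not match at the junctions. The flight is *without a dive* if $a=p$.

The quantities $I$, $L$ and $S=q-p$ of a flight are the sums over its parts. By (4) and Lemma 2.1,

$$
L\le f(a,p)+f(q,c)-\int_a^c r(x)\,ds,\tag{5}
$$

where $x(s)$ is the velocity on the climb.

A *loop* is a subarc with equal initial and final states $(s,x)$ which, read cyclically from its lowest point, consists of one climb and one descent. It is thus an elementary flight without a dive, with $S=0$. Since the system is autonomous, deleting a loop leaves an arc with the same endpoints. A descent between two climbs is called *interior*.

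**Lemma 3.1.** *Let a bang-bang arc lead from level $p$ to level $q\ge p$. Suppose that it has interior descents, none of which meets the layer $[p,q]$. Then it contains a loop whose deletion reduces the number of climbs. This loop lies no higher than the upper end of an interior descent.*

*Proof.* It suffices to find three consecutive monotone arcs such that the range of the middle one lies in the ranges of the other two. The outer arcs then cross this range in the same direction. One has zero speed at its top and the other at its bottom, so their speeds agree at some level. The part between these two passages is the required loop.

Suppose that some interior descent lies above $q$. Take the highest lower end $a>q$ of an interior descent. This minimum lies between two maxima $c_1,c_2$. The climb to $c_1$ starts at or below $a$, and the descent from $c_2$ ends at or below $a$. As the middle arc, take the one joining $a$ to the lower of $c_1,c_2$.

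Otherwise all interior descents lie below $p$. Take the lowest of their upper ends, $c<p$. This maximum lies between two minima $a_1,a_2$. The descent to $a_1$ starts at or above $c$, and the climb from $a_2$ ends at or above $c$. Take the arc joining $c$ to the higher of $a_1,a_2$. ∎

**Proposition 3.2.** *Fix $\varphi\in\mathcal C$. Let $N(S,L)$ be continuous and subadditive on the half-plane $S\ge0$.*

1) *If $N(S,L)\le\theta I$ for all elementary flights, then the same holds for every arc with $S>0$ and nonpositive initial velocity.*

2) *If it holds for all elementary flights without a dive, then it holds for every arc from rest with $S>0$, provided that the arc never goes below its initial level or that the medium is homogeneous.*

*Proof.* First take a bang-bang arc from level $p$ to level $q\ge p$. We show that its triple $(I,L,S)$ is a sum of triples of the appropriate elementary flights.

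For 1), use induction on the number of climbs. An arc with one climb is elementary. If an interior descent meets $[p,q]$, cut the arc at such a point. Both parts have $S\ge0$, nonpositive initial velocity and fewer climbs. Otherwise delete a loop by Lemma 3.1.

For 2), suppose first that the arc stays at or above $p$. Let $a$ be the lowest lower end of an interior descent. If $a\le q$, cut there; neither part goes below its own initial level. If $a>q$, delete a loop. Induction again applies.

If the medium is homogeneous, translate the climbs vertically and join them in their original order. This is possible because each starts from rest and all but possibly the last end at rest. Do the same with the descents. The result is one elementary flight without a dive.

A measurable control is a weak limit of bang-bang controls, and the corresponding trajectories converge uniformly. The inequality therefore passes to the limit. In 2), an approximation may go $o(1)$ below the initial level. In that case, prefix it with a climb $u=(1,0)$ from rest at its lowest level to rest at the initial level. This changes $I,L,S$ by $o(1)$. ∎

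## 4. Case of a general resistance

### 4.1. Upper bounds

Put $\lambda=\theta^2/(1+\theta^2)=(1-g)/(2-g)$.

**Lemma 4.1.** *For $\varphi\in\mathcal C$, every elementary flight satisfies*

$$
\sqrt{2gS+\lambda L_+^2}\le\theta I,\qquad \sqrt{2gS+L_-^2}\le\theta I.\tag{6}
$$

*A flight without a dive also satisfies*

$$
\sqrt{2gS(1-\nu^2)}+\nu L\le\theta I\qquad\text{for all }0\le\nu\le\theta.\tag{7}
$$

*Proof.* Let $I(s)$ be the fuel spent on the climb up to level $s$, and let $y$ be the speed of any fall without thrust. By (4) and the monotonicity of $r$,

$$
\frac gy-r(x)\le
\begin{cases}
g/x+r(x)=I'-x' & \text{where }x\le y,\\
g/y-r(y)=-y' & \text{where }x\ge y.
\end{cases}\tag{8}
$$

In both cases the left side is at most $(I-\min(x,y))'$. For the fall from $c$, integration gives

$$f(q,c)-\int_q^c r(x)\,ds\le x(q)+j,\qquad j:=I(c)-I(q).$$

Now let $y$ be the fall from $p$. Let $s_0$ be the highest level in $[a,p]$ where $x=y$; it exists because $x(a)=y(p)=0$. Above $s_0$ the second line of (8) applies. Hence

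$$f(a,p)-\int_a^p r(x)\,ds\le\big(I(s_0)-y(s_0)\big)+y(s_0)=I(s_0).$$

Together with (5), this gives

$$
L\le I(s_0)+x(q)+j.\tag{9}
$$

We also have $x(s_0)^2=y(s_0)^2\le2g(p-s_0)$. So the inequality $E(s_0)\le E(q)$ from (3) yields

$$
2gS+\theta^2I(s_0)^2+x(q)^2\le\theta^2I(q)^2.\tag{10}
$$

By Cauchy's inequality, $\lambda(I(s_0)+x(q))^2\le\theta^2I(s_0)^2+x(q)^2$. Now (9), (10) and the triangle inequality give

$$\sqrt{2gS+\lambda L_+^2}\le\theta I(q)+\sqrt\lambda\,j\le\theta I(c)\le\theta I.$$

Without a dive, $I(s_0)=0$. The left side of (7) is then at most $\sqrt{2gS+x(q)^2}+\nu j\le\theta I(c)$.

The second inequality in (6) needs proof only for $L<0$. In this case the pairs $(t,I)$ of both the climb and the whole flight lie in the convex cone $gt\le I\le t$. On this cone $\Psi$ is nondecreasing in each variable. Applying (2) to the climb gives $S\le c-a\le\Psi(t,I)$, with $t,I$ those of the whole flight. ∎

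The left sides of (6) and (7) are subadditive in $(S,L)$. Proposition 3.2 therefore applies to admissible trajectories with $s(T)>0$.

If $gT\le\Delta m$, the second inequality in (6) gives $s(T)\le A-B$, because $\theta^2I^2-(I-gT)_+^2$ increases on $0\le I\le T$. If $gT>\Delta m$, the first gives $s(T)\le A-\lambda B$. In the latter case, under the conditions of Proposition 3.2(2), inequality (7) with $\nu=\min\{\theta,L_0/(\theta\Delta m)\}$ gives $s(T)\le W$.

### 4.2. Sharpness

The value $A-B$ is attained in vacuum. All the suprema are nonnegative, since $V(kx)\ge-gT/k$ for every constant $k>0$. Two cases remain.

**A homogeneous medium.** Let $\theta^2\Delta m<L_0<\Delta m$. Put

$$v=\theta^2(\Delta m-L_0)/g,\qquad v_n=v(1+n^{-1/2}),\qquad \varphi_n=(x/v_n)^{2n+1}.$$

Then $v<\theta^2\Delta m<L_0$. Take $u=1$ until time $v/\theta^2$, then $u=g$ until the fuel runs out, and then $u=0$.

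During the ascent $x\le v$, so the drag tends to zero uniformly. In the limit the ascent lasts $\Delta m/g$ and gains

$$\frac{v\Delta m}{g}-\frac{v^2}{2\theta^2}-\frac{v^2}{2g}.$$

At time $t$ after the apex, the speed is at most $\min(gt,v_n)$. The fall thus loses at most $vL_0/g-v^2/(2g)+o(1)$. Consequently $\liminf V(\varphi_n)\ge v^2/(2\theta^2)=W$.

**An altitude-dependent medium.** Let $L_0>0$ and $A-\lambda B>0$. Fix a small $\delta>0$ and put

$$t_0=\frac{L_0}{g(1+\theta^2)},\qquad D=\frac{g\theta^2t_0^2}{2},$$

$$v(s)=\max\big\{\theta^2\delta,\ \theta\sqrt{2(s+D)_+}\big\},\qquad \varphi_n=\big(x/v(s)\big)^{2n+1}.$$

Note that $gt_0<\Delta m$. Take $u=1$ on $[t_0-\delta,\,t_0-\delta+\Delta m]$ and $u=0$ elsewhere.

Since $0\le vv'\le\theta^2$, the quantity $x^2-v(s)^2$ does not increase when it is positive. Thus $|x|\le v(s)$ and $|\varphi_n|\le1$ along the trajectories. A subsequence converges in $C^1$ to a motion with Lipschitz velocity and $|x|\le v(s)$, which satisfies $\dot x=u-g$ wherever $|x|<v(s)$.

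This motion falls freely until time $\theta^2t_0$, when it meets the curve $x=-v(s)$. It cannot leave this curve while $u=0$, because a free fall increases $|x|-v(s)$. It therefore follows

$$x=\theta^2(t-t_0),\qquad s=-D+\tfrac12\theta^2(t-t_0)^2.$$

These formulas remain valid until cutoff. Indeed, after ignition $\dot x\ge\theta^2$ while $x<0$, so the motion leaves the curve and is free of drag until $t_0+\delta$. After that time, $\dot x=\theta^2$ holds almost everywhere both on and off the curve $x=v(s)$.

The cutoff speed is $\theta^2(\Delta m-\delta)$, and the motion is then ballistic as long as it is above the cutoff level. The ballistic velocity at time $T$ is $-g\theta^2t_0-\delta$. Since $gt_0<\Delta m$, the motion is still above the cutoff level at that time if $\delta$ is small. Hence

$$s(T)=-D+\frac{\theta^2(\Delta m-\delta)^2-(g\theta^2t_0+\delta)^2}{2g}\longrightarrow A-\lambda B\qquad(\delta\to0).$$

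The upper bounds and the examples together prove the first theorem.

**Theorem 4.2.** *If $gT\le\Delta m$, then $V(\varphi)\le V(0)=A-B$ for every $\varphi\in\mathcal C$. If $gT>\Delta m$, then*

$$\sup_{\mathcal C}V=\Big(A-\frac{1-g}{2-g}B\Big)_+,\qquad \sup_{\mathcal C_0}V=W,$$

*and, for every $\varphi\in\mathcal C$, an admissible trajectory with $s(t)\ge0$ for all $t$ has $s(T)\le W$.*

## 5. Case of a quadratic resistance

Let $\varphi\in\mathcal Q$, so that $r(x)=k+bx$ for $x>0$.

### 5.1. An auxiliary motion

We compare both falls and climbs with a fall under reversed gravity. The *rise from $a$* is the motion $\dot s=z$, $\dot z=g-kz-bz^2$ starting from rest at level $a$. Define

$$F(a,c)=\int_a^c\frac gz\,ds=z(c)+\int_a^c(k+bz)\,ds.$$

Since $z^2\le2g(s-a)$, we have $F(a,c)^2\ge2g(c-a)$.

At every time $t>0$ of a rise,

$$
kz+bz^2<g,\qquad g-z/t\ge kz/2.\tag{11}
$$

To see this, freeze $k,b$ at their current values, which are the smallest met so far. The solution of the frozen equation bounds $z$ from above and never reaches its terminal speed. For $k>0$ it is at most $g(1-e^{-kt})/k\le gt/(1+kt/2)$, and for $k=0$ it is at most $gt$.

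**Lemma 5.1.** *For $a<c$ we have $f(a,c)\le F(a,c)$.*

*Proof.* Let $y$ be the fall from $c$ and $z$ the rise from $a$. Wherever $y=z$, (11) gives $(z^2-y^2)'=4(g-kz-bz^2)>0$. So the two speeds agree at exactly one level $s_0$.

On each side of $s_0$, let $\xi$ be the smaller speed, $\eta$ the larger, and $\sigma=|s-s_0|$. On both sides

$$\frac{d\xi}{d\sigma}=-\frac g\xi+k+b\xi,\qquad \frac{d\eta}{d\sigma}=\frac g\eta-k-b\eta.$$

Take $\omega=\int_0^\sigma(1/\xi-1/\eta)\,d\sigma$ as the independent variable. The product $P=\xi\eta$ and the sum $\Sigma=\xi+\eta$ then satisfy the linear system

$$\frac{dP}{d\omega}=kP-g\Sigma,\qquad \frac{d\Sigma}{d\omega}=-g-bP.$$

Use the index $1$ for the lower side and $2$ for the upper side. The two solutions have the same initial data, and solution $i$ ends at the first zero $\omega_i$ of $P_i$. Moreover, $F-f=g(\omega_1-\omega_2)$.

Since $k_1\ge k_2$ and $b_1\ge b_2$, the differences $X=P_1-P_2$ and $Y=\Sigma_2-\Sigma_1$ satisfy

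$$\frac{dX}{d\omega}\ge k_2X+gY,\qquad \frac{dY}{d\omega}\ge b_2X,\qquad X(0)=Y(0)=0.$$

The coefficients are nonnegative, so $X,Y\ge0$ on the common interval. Thus $P_1$ cannot vanish before $P_2$, and $\omega_1\ge\omega_2$. ∎

**Lemma 5.2.** *For $a<p<c$ we have $F(a,p)^2+F(p,c)^2\le F(a,c)^2$.*

*Proof.* Let the rise from $a$ pass $p$ at time $t_0$. For $t\ge t_0$ introduce the new time $\tilde t=\sqrt{t^2-t_0^2}$, and put $\gamma=\tilde t/t$. In the new time, the motion starts from rest at $p$ and has speed $\tilde z=\gamma z$. Its acceleration is

$$\frac{d\tilde z}{d\tilde t}=\gamma^2(g-kz-bz^2)+(1-\gamma^2)\frac zt.$$

By (11),

$$g-k\tilde z-b\tilde z^2-\frac{d\tilde z}{d\tilde t}=(1-\gamma)\Big[(1+\gamma)\Big(g-\frac zt\Big)-\gamma kz\Big]\ge0.$$

If $z_p$ is the rise from $p$, then $\tilde z^2-z_p^2$ cannot increase with $s$ where it is positive. Hence $\tilde z\le z_p$ at every level. The rise from $p$ therefore reaches $c$ within the time $\tilde t=\sqrt{F(a,c)^2-F(a,p)^2}/g$. ∎

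**Lemma 5.3.** *Every climb from rest at $a$ to $c$ has $\theta I(c)\ge F(a,c)$.*

*Proof.* Let $z$ be the rise from $a$, let $n=\sqrt{x^2+z^2}$, and put

$$U(s)=\max\{n,\ x/\theta\}+\int_a^s(k+bz)\,ds.$$

Where $n\ge x/\theta$,

$$U'=\frac un+k\Big(1-\frac{x+z}{n}\Big)+b(z-n)\le\frac un\le\frac{\theta u}x.$$

Where $n<x/\theta$, we have $z<x/\theta$, and

$$U'=\frac{u-g}{\theta x}+k\Big(1-\frac1\theta\Big)+b\Big(z-\frac x\theta\Big)\le\frac{\theta u}{x}.$$

Thus $U'\le\theta I'$. It remains to note that $U(a)=0$ and $U(c)\ge F(a,c)$. ∎

For an elementary flight, (5) and these three lemmas give

$$L\le F(a,p)+F(q,c),\qquad F(a,p)^2+2gS+F(q,c)^2\le\theta^2I^2.$$

Therefore

$$
\sqrt{2gS+\tfrac12L_+^2}\le\theta I,\tag{12}
$$

and, for a flight without a dive,

$$
\sqrt{2gS+L_+^2}\le\theta I.\tag{13}
$$

Proposition 3.2 turns these into the bounds $(A-B/2)_+$ and $(A-B)_+$.

### 5.2. An exponential atmosphere

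Only the case $L_0>0$, $A-B/2>0$ needs a new example. So assume that

$$
\Delta m<gT<\big(1+\sqrt{2-2g}\big)\Delta m,\tag{14}
$$

and now put

$$
\tau=\frac{L_0}{2g},\qquad D=\frac{g\tau^2}2,\qquad \varphi_\varepsilon=b(s)\,x|x|,\qquad b(s)=e^{-(s+D)/\varepsilon}.\tag{15}
$$

Condition (14) means $0<\sqrt2\,g\tau<\theta\Delta m$. Let $u_*$ equal $1$ on $[\tau,\tau+\Delta m]$ and $0$ elsewhere. Let $s_*$ be the corresponding motion in vacuum, with its velocity reset to zero at time $\tau$. Then $s_*(t)>-D$ for $t\ne\tau$, and

$$s_*(\tau)=-D,\qquad \dot s_*(T)=-g\tau,\qquad s_*(T)=A-B/2.$$

We approximate $s_*$ by admissible trajectories. Put $R(s)=\int_s^\infty b=\varepsilon b(s)$ and $M=\varepsilon^{-1/4}$. Define the level $c$ by $R(c)=M$, so that $c=-D-\frac54\varepsilon\ln(1/\varepsilon)$. Let the rocket fall to $c$ and then burn all its fuel at full thrust.

Above $-D$, the drag impulse $\int b|x|\,|ds|$ on a monotone arc is at most $T\varepsilon$. So the rocket reaches $-D$ at time $\tau+o(1)$, with speed $g\tau+o(1)$. Between $-D$ and $c$ its speed is at least $\sqrt{g/b(c)}=\sqrt g\,\varepsilon^{5/8}$. This passage takes time $o(1)$.

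After ignition, a further descent by $\varepsilon$ would reduce the speed to at most $Te^{-M}$. The deceleration is at least $\theta^2$. Hence, for small $\varepsilon$, the rocket stops at a level $a\ge c-2\varepsilon$ within time $2\sqrt\varepsilon/\theta$.

On the following climb, the drag impulse below $-D$ is at most

$$R(a)\sqrt{2(-D-a)}=O\big(\varepsilon^{1/4}\sqrt{\ln(1/\varepsilon)}\big).$$

The trajectories therefore converge uniformly to $s_*$. In view of (12), $V(\varphi_\varepsilon)\to A-B/2$. This completes the proof of the second theorem.

**Theorem 5.4.** *If $gT>\Delta m$, then*

$$\sup_{\mathcal Q}V=(A-B/2)_+,\qquad \sup_{\mathcal Q_0}V=(A-B)_+,$$

*and, for every $\varphi\in\mathcal Q$, an admissible trajectory with $s(t)\ge0$ for all $t$ has $s(T)\le(A-B)_+$.*

Checking when the four suprema are positive gives the sharp lower bounds on fuel.

**Corollary 5.5.** *A positive final height is attainable in some medium of the class $\mathcal Q_0$, $\mathcal C_0$, $\mathcal Q$ or $\mathcal C$ if and only if $\Delta m>gT/K$, where, respectively,*

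$$K=1+\sqrt{1-g},\qquad 2,\qquad 1+\sqrt{2-2g},\qquad 1+\sqrt{2-g}.$$

**Remark 5.6.** Adding a small positive multiple of $x+x|x|$ to a fixed resistance changes $V$ arbitrarily little. After this change our homogeneous examples satisfy all the assumptions of [2]. Thus the homogeneous bounds remain sharp under those assumptions.

## 6. Optimality of trajectories of type IIa

Throughout this section we assume (14) and use the medium (15).

### 6.1. The limit of optimal trajectories

Along every admissible trajectory,

$$
\varphi_\varepsilon(s,x)\le\theta^2,\tag{16}
$$

because $bx^2$ does not increase when $x>0$ and $bx^2\ge\theta^2$.

**Lemma 6.1.** *As $\varepsilon\to0$, any optimal trajectories converge uniformly to $s_*$, and their controls converge to $u_*$ in $L^1$.*

*Proof.* Pass to a subsequence with uniform limit $s$ and weak limit control $u$. Then $s(T)=A-B/2$. Where $s>-D$, the limit moves as in vacuum, and the velocities converge locally uniformly. Since $s(T)>V(0)$, the limit meets the level $-D$. Let $t_1\le t_2$ be the first and last times it does so. Let $I_i,L_i$ ($i=1,2,3$) refer to $u$ on $[0,t_1]$, $[t_1,t_2]$ and $[t_2,T]$.

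On the first interval, $L_1=-\dot s(t_1-)$. By (3), $L_1^2\le\theta^2I_1^2+2gD$, so $L_1\le g\tau+\theta I_1$.

For the second interval, apply (12) and Proposition 3.2 to the optimal arcs between their first passage of $-D+\delta$ and their last passage of $-D+2\delta$. Letting $\varepsilon\to0$ and then $\delta\to0$ gives $L_2\le\sqrt2\,\theta I_2$.

For the third interval, (16) and $\dot x\le1$ during ascent give

$$x_+^2\le\theta^2e^{-\delta/\varepsilon}+2(s+D+\delta)\qquad\text{for }s\ge-D-\delta.$$

In the limit, $(\dot s)_+^2\le2(s+D)$ on $(t_2,T]$. So the third part starts from rest, and (2) gives

$$\theta^2\Delta m^2-g^2\tau^2=2g(s(T)+D)\le\theta^2I_3^2-L_3^2.$$

Put $j=\Delta m-I_3\ge I_1+I_2$. Since $L_1+L_2+L_3\ge2g\tau$, we have $L_3\ge g\tau-\sqrt2\,\theta j$. Hence

$$\theta^2\Delta m^2-g^2\tau^2\le\theta^2(\Delta m-j)^2-(g\tau-\sqrt2\,\theta j)_+^2.$$

The two sides agree at $j=0$. The right side strictly decreases on $[0,\Delta m]$, because $\sqrt2\,g\tau<\theta\Delta m$. Thus $j=0$, and so $I_1=I_2=0$ and $t_1=t_2=\tau$.

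Equality in (2) now forces $u=u_*$. Since $u_*$ takes only the values $0$ and $1$, weak convergence implies convergence in $L^1$. ∎

### 6.2. Analysis of the maximum principle

By Pontryagin's maximum principle, an optimal process has constants $\alpha_0,\alpha\ge0$, not both zero, and costates satisfying

$$\dot\psi_s=\psi\,\partial_s\varphi,\qquad \dot\psi=-\psi_s+\psi\,\partial_x\varphi,\qquad \psi_s(T)=\alpha_0,\quad\psi(T)=0.$$

The control equals $1$ where $\psi>\alpha$ and $0$ where $\psi<\alpha$. Also,

$$\psi_sx-\psi(\varphi+g)+(\psi-\alpha)_+=h$$

is constant. If $\alpha_0=0$, then $\psi\equiv0$ and $u\equiv0$, contrary to Lemma 6.1 for small $\varepsilon$. So we take $\alpha_0=1$, and then $h=x(T)$. Eliminating $\psi_s$ and using $x\,\partial_x\varphi=2\varphi$, we obtain

$$
x\dot\psi=-h+\psi(\varphi-g)+(\psi-\alpha)_+.\tag{17}
$$

Fix a small $\delta>0$. Outside $[\tau-\delta,\tau+\delta]$, the resistance and its first derivatives tend to zero uniformly along the trajectory. Thus $\psi\to T-t$ in $C^1[\tau+\delta,T]$. By Lemma 6.1, this interval contains exactly one switching, a cutoff at a time $t_c\to\tau+\Delta m$. Consequently

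$$
h\to-g\tau,\qquad \alpha\to\alpha_*:=T-\tau-\Delta m=\tau+\theta^2\Delta m/g.\tag{18}
$$

From now on assume also that

$$
gT<(4g-1)\Delta m.\tag{19}
$$

**Lemma 6.2.** *For small $\varepsilon$, every optimal control is bang-bang. Switchings from $0$ to $1$ occur only at $x<0$, and switchings from $1$ to $0$ only at $x>0$.*

*Proof.* Wherever $\psi=\alpha$, relations (16)–(19) give

$$x\dot\psi\le-h+\alpha(1-2g)\longrightarrow\frac{\theta^2}{g}\big(g\tau-(2g-1)\Delta m\big)<0.$$

The zeros of the $C^1$ function $\psi-\alpha$ are therefore simple, hence finite in number, and are crossed in the stated directions. ∎

**Lemma 6.3.** *For small $\varepsilon$, every optimal trajectory consists of one descent, one climb and one descent.*

*Proof.* We first exclude climbs meeting $[0,\tau-\delta]$. On this interval $x\to-gt$ uniformly, so such a climb would end at a time $t'=o(1)$. At its start $\psi\ge\alpha$. At its end $x=0$ and $\psi\le\alpha$, so (17) gives $\psi(t')=-h/g\to\tau<\alpha_*$. Thus $\psi$ drops by a fixed amount in time $o(1)$.

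The adjoint equations give, uniformly on $[0,\tau-\delta]$,

$$\dot\psi=-\psi_s(t')+o(1)\big(1+|\psi_s(t')|\big).$$

Hence $\psi_s(t')\to+\infty$. At time $\tau/2$ both $\psi$ and $x$ are then negative. Consider the next zero of $\psi$, which exists because $\psi(T)=0$. Until that time $u=0$, so $x$ remains negative. At the zero, (17) gives $x\dot\psi=-h>0$, that is, $\dot\psi<0$. This is impossible for a zero approached from below.

On $[\tau+\delta,T]$ the velocity changes sign once, from positive to negative. Since $\delta$ is arbitrary, all interior descents occur at times $\tau+o(1)$ and at levels $-D+o(1)$.

Suppose that there is an interior descent. Lemma 3.1 then gives a loop no higher than $-D+o(1)$, which must also occur at times $\tau+o(1)$. By (13), its duration $t_\ell>0$ and fuel $I_\ell$ satisfy

$$gt_\ell\le(1+\theta)I_\ell.$$

Delete the loop and use its fuel to prolong the last burn. To compute the effect, let $\Phi_\varepsilon(i,t)$ be the altitude reached from the old cutoff state in time $T-t_c+t$, with full thrust for the first $i$ units of time and no thrust afterwards. The old final height is $\Phi_\varepsilon(0,0)$ and the new one is $\Phi_\varepsilon(I_\ell,t_\ell)$.

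For small $i,t\ge0$ these motions stay a fixed distance above $-D$. So $\Phi_\varepsilon$ converges in $C^1$ to the corresponding vacuum function, whose gradient at the origin is $(\alpha_*,-g\tau)$. The final height therefore changes by

$$(\alpha_*+o(1))I_\ell-(g\tau+o(1))t_\ell\ \ge\ \Big(\frac\theta g(\theta\Delta m-g\tau)-o(1)\Big)I_\ell>0.$$

This contradicts optimality. ∎

The initial descent starts with $u=0$. By Lemma 6.2 it contains one ignition, and the climb contains only the cutoff at $t_c$. There is no later switching. We arrive at the last theorem.

**Theorem 6.4.** *Let*

$$\Delta m<gT<\min\big\{1+\sqrt{2-2g},\ 4g-1\big\}\,\Delta m.$$

*For all sufficiently small $\varepsilon$, every globally optimal control of problem (1) in the exponential atmosphere (15) is of type IIa, $u=(0,1,0)$. As $\varepsilon\to0$, its switching times tend to $\tau$ and $\tau+\Delta m$, and the optimal height tends to $A-B/2$, the supremum over $\mathcal Q$.*

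The parameter range is nonempty for every $g\in(1/2,1)$ and includes the numerical example of Section 1.

**Remark 6.5.** The dependence on altitude is essential here. For the homogeneous problem of [2], where $\varphi$ is concave on $x\le0$, it is shown there that $\psi_s\equiv1$, $\alpha>0$ and $0<\varphi+g<1$ along extremals. Put $G(x)=\alpha(\varphi(x)+g)-x+x(T)$. Constancy of the Hamiltonian gives

$$G(x(t))=(\psi-\alpha)_+-(\psi-\alpha)(\varphi+g)\ge0,$$

with equality exactly when $\psi=\alpha$. Let $x_{min}$ be the root of $\varphi+g$. Then $G(x_{min})>0$ and $G(0)\ge0$, so concavity gives $G>0$ on $[x_{min},0)$. Thus no extremal of that problem switches at a negative velocity, as its three nonclassical candidates would require.

## 7. Conclusion

For the constant-mass model we have found the exact supremum of the final height over the classes $\mathcal C$ and $\mathcal Q$ and their homogeneous subclasses. In the quadratic class, a trajectory that ends above the launch point can beat the vacuum optimum only by going below that point first. The greatest possible final height corresponds to recovering half of the vacuum drop $B$ from the apex. Under the conditions of Theorem 6.4, a single dive followed by a single burn is globally optimal.

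The examples use extreme media, and the comparison of climbs with falls relies on constant mass and odd resistance. The sharp bounds for variable mass, and for quadratic resistance with nonmonotone coefficients, are not determined here.
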